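# Phase transitions in the distribution of the Andreev conductance of a chaotic π junction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large deviations of the Andreev conductance of a time-reversal symmetric chaotic cavity at zero temperature and bias. The cavity has $N$ ideal modes to a normal lead and $N$ ideal modes to a superconductor, and the pair potential is reversed in sign on a fraction $\nu\le 1/2$ of the latter. Damle, Majumdar, Tripathi and Vivo treated $\nu=0$. We derive the exact joint law of the Andreev reflection amplitudes and prove that at large $N$ they form a Coulomb gas of two species. The two tails of the conductance distribution have exponents $N^2[1-\nu(1-\nu)]/4$ and $N^2[1-2\nu(1-\nu)]/2$. Within this family the exponents are largest at $\nu=0$, and their sharp lower bounds are $3N^2/16$ and $N^2/4$. The rate function is exactly quadratic around its minimum only for $\nu=0$ and $\nu=1/2$. For $\nu$ slightly below $1/2$ it has at least six non-analytic points, twice the number found at $\nu=0$.

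---

***Introduction*** – The normal conductance of a chaotic cavity is a linear statistic of its transmission eigenvalues $T_n$, whose joint law is that of a Coulomb gas [2]. Its large deviations, and those of the shot noise, can therefore be found by electrostatics [3,4]. When one lead is a superconductor of uniform phase and time-reversal symmetry holds, Beenakker's formula $G_{\rm NS}=2\sum_n T_n^2/(2-T_n)^2$ again gives a linear statistic [5]. (Conductances are in units of $2e^2/h$.) Damle, Majumdar, Tripathi and Vivo [1] computed its rate function for $N$ modes per lead. They found an exactly Gaussian central region, power-law tails with exponents $N^2/4$ and $N^2/2$, and three phase transitions.

How much of this picture follows from time-reversal symmetry? The symmetry requires a real pair potential, but it allows both signs, as in two superconducting contacts with phase difference $\pi$. The conductance then depends on the eigenvectors of the scattering matrix, and the law of the $T_n$ no longer determines it.

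Averages for cavities with two superconducting contacts have been studied by several methods [6], and the variance is known for one contact in a magnetic field [7]. Joint eigenvalue laws are known for the circular ensembles in which electrons and holes are completely mixed [8], and for normal cavities with a tunnel contact [9]. We know of no earlier joint law or rate function for the π junction.

In this Letter we obtain both. Let the cavity have scattering matrix $S=\begin{pmatrix} r'&t^T\\ t&r\end{pmatrix}$, drawn from the circular orthogonal ensemble of size $2N$. The $N\times N$ block $r$ faces the superconductor. The pair potential is positive on $p$ modes and negative on $q=N-p\le p$ modes, so that Andreev reflection has amplitude $-i\Sigma$ with $\Sigma={\rm diag}(1_p,-1_q)$. Holes scatter with $\bar S$. Summing the multiple reflections gives the electron-to-hole reflection matrix $-iX$, where

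$$X=t^\dagger(\Sigma+r\Sigma r^\dagger)^{-1}t,\qquad G_{\rm NS}=2\,{\rm tr}\,X^2. \tag{1}$$

We prove four statements. In the last three, $N\to\infty$ with $q/N\to\nu\in[0,1/2]$.

**(A) Joint law.** Almost surely $X$ has $p$ positive eigenvalues $x_i$ and $q$ negative eigenvalues $-x_j'$. Their density on $(0,1)^N$ is proportional to

$$\Theta\prod_{i<l}|x_i-x_l|\prod_{j<l}|x'_j-x'_l|\prod_{i,j}(x_i+x'_j)^{1/2}\prod_i\frac{x_i^{-1/2}}{(1+x_i)^{(N+p+1)/2}}\prod_j\frac{{x'_j}^{-1/2}}{(1+x'_j)^{(N+q+1)/2}}. \tag{2}$$

The factor $\Theta$ is given exactly by (8) and satisfies $(\min_jx_j')^{q/2}\le\Theta\le1$.

**(B) Rate function and tails.** The variable $g=G_{\rm NS}/N$ obeys a large deviation principle with speed $N^2$. Its rate function $\mathcal R$, given by (10), is finite and strictly convex on $(0,2)$, and

$$\mathcal R(g)=\begin{cases}\dfrac{1-\nu(1-\nu)}4\,\ln\dfrac1g+O(1),& g\to0,\\[2mm] \dfrac{1-2\nu(1-\nu)}2\,\ln\dfrac1{2-g}+O(1),& g\to2.\end{cases} \tag{3}$$

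**(C) Central region.** Put $\delta=1-2\nu$, and let $\tau\in[0,\sqrt2-1]$ solve $\delta(1+\tau^2)=\tau(3-\tau^2)$. Then $\mathcal R$ vanishes at

$$\bar g=\frac{2(1+\tau^2)(1-3\tau^2)}{3-6\tau^2-\tau^4} \tag{4}$$

and is analytic there, with the curvature (18). It is quadratic in a neighbourhood of $\bar g$ if and only if $\nu=0$ or $\nu=1/2$. For $\nu=1/2$,

$$\mathcal R(g)=\frac{243}{512}\Big(g-\frac23\Big)^2\quad\text{exactly when}\quad \frac{10}{27}\le g\le\frac{60\sqrt5-86}{33}. \tag{5}$$

**(D) Phase transitions.** For every $0<\nu<1/2$, $\mathcal R$ has at least two non-analytic points below $\bar g$. There is a $\nu_0<1/2$ such that for $\nu_0<\nu<1/2$ it also has at least four above $\bar g$.

Unlike charges in (2) repel with half the strength of like charges. This is the interaction of an Angelesco system, familiar from multiple orthogonal polynomials. The three-sheeted surfaces used below, and the effect by which one species pushes the other away from their common boundary, come from that theory [10].

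***The Coulomb gas problem*** – The block $r$ lies in the domain $\mathcal D$ of complex symmetric matrices of norm less than one. Its density is proportional to $\det(1-r\bar r)^{-1/2}$, which is the matrix form of the Jacobi law of the $T_n$ [2]. Relative to the Möbius-invariant measure $\det(1-r\bar r)^{-N-1}dr$, the density is $\det(1-r\bar r)^\kappa$ with $\kappa=N+1/2$.

We use coordinates adapted to $\Sigma$, an instance of the Mostow decomposition [11]. Let $w=w_+\oplus w_-\in\mathcal D$ be block diagonal, let $v$ be a complex $p\times q$ matrix of norm less than one, and set

$$V=\begin{pmatrix}0&v\\v^T&0\end{pmatrix},\quad b=(1-V\bar V)^{-1/2},\quad A=(1+w\bar V)b,\quad r=A^{-1}(V+w)\bar b. \tag{6}$$

The matrices $V$ form the fixed set of the isometry $r\mapsto-\Sigma r\Sigma$. This set is totally geodesic, and $\mathcal D$ is complete, simply connected and non-positively curved. Its normal exponential map is therefore a diffeomorphism. The normal fibre at $0$ consists of the matrices $w$. The Möbius map in (6) commutes with the isometry and carries this fibre to the fibre at $V$. Hence $(v,w)$ are global coordinates on $\mathcal D$.

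Since $V$ anticommutes with $\Sigma$, multiplying out gives

$$A(1-rr^\dagger)A^\dagger=1-w\bar w,\qquad A(\Sigma+r\Sigma r^\dagger)A^\dagger=\Sigma(1+w\bar w). \tag{7}$$

Let $y_i$ and $y_j'$ be the eigenvalues of $w_+\bar w_+$ and $w_-\bar w_-$. From (1), (7) and $tt^\dagger=1-rr^\dagger$, the eigenvalues of $X$ are $x_i=(1-y_i)/(1+y_i)$ and $-x_j'=-(1-y_j')/(1+y_j')$.

The Möbius maps in (6) preserve the measure $\det(1-vv^\dagger)^{-N}dv$ on the fixed set, and they act between fibres by block-diagonal unitary congruences. It thus suffices to compute the Jacobian at $v=0$, with $w_+={\rm diag}\sqrt{y_i}$ and $w_-={\rm diag}\sqrt{y_j'}$. There $dr=dw+dV-w\,d\bar V\,w$. The real and imaginary parts of $dv_{ij}$ are multiplied by $1\mp\sqrt{y_iy_j'}$, so the Jacobian is $\prod_{i,j}(1-y_iy'_j)$.

Now take the determinant of the first identity in (7) and integrate over $v$. The density of $w$ becomes proportional to $\Theta\,\det(1-w\bar w)^{-1/2}\prod_{i,j}(1-y_iy_j')^{1/2}$, where

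$$\Theta=\prod_{i,j}(1-y_iy'_j)^{1/2}\;\Big\langle\big|\det(1-v^Tw_+v\,w_-)\big|^{-2\kappa}\Big\rangle. \tag{8}$$

The average is taken with the normalized weight $\det(1-vv^\dagger)^{2\kappa-N}$. Passing from $w_\pm$ to $y,y'$ contributes two Vandermonde factors, and changing to $x,x'$ gives (2). The bounds on $\Theta$ are proved in Sec. S1. This establishes (A).

Put $\nu_+=1-\nu$ and $\nu_-=\nu$. A configuration is described by $\mu_+=N^{-1}\sum_i\delta_{x_i}$ and $\mu_-=N^{-1}\sum_j\delta_{x'_j}$, which we call the majority and the minority. For pairs $\mu=(\mu_+,\mu_-)$ of measures on $[0,1]$ with masses $\nu_\pm$, the action is

$$\begin{aligned}\mathcal S[\mu]&=\mathcal E[\mu]+\sum_\pm\frac{1+\nu_\pm}2\int\ln(1+x)\,d\mu_\pm,\\ \mathcal E[\mu]&=-\frac12\sum_\pm\iint\ln|x-x'|\,d\mu_\pm d\mu_\pm-\frac12\iint\ln(x+x')\,d\mu_+d\mu_-.\end{aligned} \tag{9}$$

The argument of Ben Arous and Guionnet [12] applies as follows. For the upper bound, use $\Theta\le1$ and take $\prod x^{-1/2}dx$, of mass $2^N$, as reference measure. All three kernels are repulsive, so they can be truncated from above to give a continuous action. The truncation is removed after $N\to\infty$.

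For the lower bound, let $\mu_\pm$ have bounded densities supported in $[\epsilon,1]$. Confine each particle to a cell of length of order $1/N$ at its quantile. There $\Theta\ge\epsilon^{N}$, so these configurations have weight at least $\exp(-N^2\mathcal S[\mu]-o(N^2))$. Any pair of finite action is approximated in action by such pairs: apply $x\mapsto\epsilon+(1-2\epsilon)x$ and convolve with the uniform law on $[0,\epsilon]$. The contraction principle now gives

$$\mathcal R(g)=\min\Big\{\mathcal S[\mu]:\ 2\!\int x^2\,d(\mu_++\mu_-)=g\Big\}-\min\mathcal S. \tag{10}$$

Let $\check\mu$ denote the reflection of a measure through $0$. Then $4\mathcal E$ is the sum of the logarithmic energies of $\mu_+$, $\check\mu_-$ and $\mu_++\check\mu_-$. On pairs of neutral measures, $\mathcal E$ is therefore positive definite and dominates a multiple of the squared second moment. So minimizers are unique and $\mathcal R$ is strongly convex.

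For $g\to0$, note that $\mathcal S-\mathcal E$ is bounded. Rescaling $x$ by $\sqrt g$ extracts $\frac14(\nu_+^2+\nu_-^2+\nu_+\nu_-)\ln(1/g)$ from $\mathcal E$. The remainder is bounded below by Jensen's inequality, and it is bounded above for uniform densities. For $g\to2$, rescale $1-x$ by $2-g$ in the two self-energies. This extracts $\frac12(\nu_+^2+\nu_-^2)\ln[1/(2-g)]$ in the same way. The mixed term is always bounded below, and it is bounded above for measures on $[1/2,1]$. This proves (B).

***Equilibrium conditions*** – For $\nu=0$, statement (C) follows from the full-support solution of Ref. [1], so we now assume $\nu>0$. Introduce a Lagrange multiplier $s$, and let $\mu^s$ be the minimizer in

$$F(s)=\min_\mu\Big\{\mathcal S[\mu]+s\int x^2\,d(\mu_++\mu_-)\Big\}.$$

Each species is in equilibrium in the field

$$Q_\pm(x)=sx^2+\frac{1+\nu_\pm}2\ln(1+x)-\frac12\int\ln(x+x')\,d\mu_\mp(x').$$

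This means that, for suitable constants $\ell_\pm$,

$$u_\pm(x)=Q_\pm(x)-\int\ln|x-x'|\,d\mu_\pm(x')-\ell_\pm \tag{11}$$

is non-negative on $[0,1]$ and vanishes on the support $J_\pm$ of $\mu_\pm$.

By (11), different values of $s$ have different minimizers. Hence $g(s)=2F'(s)$ is a decreasing bijection from $\mathbb R$ onto $(0,2)$, and $\mathcal R'(g(s))=-s/2$. By strong convexity, each non-analytic point of $F$ gives a non-analytic point of $\mathcal R$.

The following comparison of the two species is proved in Sec. S2.

**Lemma 1.** *The measures $\mu^s_\pm$ depend continuously on $(s,\nu)$, and so do the functions $u_\pm$ in the uniform norm. The support $J_+$ shrinks to $\{0\}$ as $s\to+\infty$ and to $\{1\}$ as $s\to-\infty$, uniformly in $\nu$. If $\nu<1/2$, then:*

*(i) $\mu_-\le\mu_+$ and $u_-(0)>0$.*

*(ii) The majority density is positive at every zero of $u_-$ in $(0,1)$. It is unbounded near $1$ if $u_-(1)=0$.*

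For $\nu<1/2$ the minority thus avoids the origin, and each field is analytic near the corresponding support. We can then use the following standard facts about a single gas [13,14].

- The support is a finite union of intervals, and the density $\rho$ is analytic inside them.
- At an endpoint $e\in(0,1)$, called a soft edge, $\rho$ vanishes as $|x-e|^{2j+1/2}$ for an integer $j\ge0$. The edge is *regular* if $j=0$.
- At a wall $e\in\{0,1\}$, either $\rho$ vanishes or the pressure $\frac{\pi^2}2\lim_{x\to e}|x-e|\rho^2$ is positive. The left pressure minus the right pressure equals $\int Q'd\mu$.
- If $Q''>0$, the support is one interval, $\rho>0$ inside it, $u>0$ outside it, and its soft edges are regular.

(The two-support formula in Ref. [1] has an edge exponent $3/2$, which is not of the allowed form. We make no use of that formula.)

Write $\Pi_0$ for the pressure of the majority at $0$, and $\Pi_\pm$ for the two pressures at $1$. Define

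$$W_\pm(z)=\int\frac{d\mu_\pm(x)}{z\mp x},\qquad \zeta_0=W_++W_-,\qquad \zeta_\pm=4sz+\frac{1+\nu_\pm}{z\pm1}-W_\pm. \tag{12}$$

Off the support, $(\zeta_\pm-\zeta_0)(\pm x)=\pm2u_\pm'(x)$. Across $\pm J_\pm$, Eq. (11) says that $\zeta_0$ continues into $\zeta_\pm$. Thus $\omega=\zeta\,dz$ is a meromorphic differential on a surface with three sheets $0,+,-$. Its periods are imaginary, because $u_\pm$ takes the same value on all components of $J_\pm$.

The principal parts of $\omega$ are $dz/z$ at infinity on sheet $0$, $(4sz+1/z)dz$ at infinity on sheets $\pm$, and $(1+\nu_\pm)dz/(z\pm1)$ on sheet $\pm$. Conversely, for any disjoint cuts there is exactly one differential with these principal parts and imaginary periods. Through (12) it defines signed measures $\tilde\mu_\pm$ of masses $\nu_\pm$, whose functions $\tilde u_\pm$ vanish on the cuts. We call $\tilde\mu$ a *stationary pair* and write $\tilde F$ for its action, including the $s$ term. Expanding the action about $\tilde\mu$ and about $\mu=\mu^s$ gives

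$$F-\tilde F=\int\tilde u\,d\mu+\mathcal E[\mu-\tilde\mu]=-\int u\,d\tilde\mu-\mathcal E[\mu-\tilde\mu], \tag{13}$$

with a sum over species understood.

Transitions occur at two kinds of *defect*. A defect of type I is a point of $J_\pm$, other than a soft edge, where the density vanishes. A defect of type II is a point of $[0,1]\setminus J_\pm$ where $u_\pm=0$. The next lemma is proved in Sec. S3.

**Lemma 2.** *Let $\nu<1/2$, and suppose that all soft edges are regular at $s_0$. Then $\mu^{s_0}$ extends to an analytic family of stationary pairs $\tilde\mu^s$ with the same walls and the same numbers of intervals. To first order in $s-s_0$, the family may be computed with the edges held fixed.*

*(i) If there is no defect, then $\mu^s=\tilde\mu^s$ near $s_0$.*

*(ii) Suppose there is exactly one defect. Let $I$ be a small neighbourhood of it in $[0,1]$, and let $J(s)$ be the support of its species. Call $s$ good if $I\subset J(s)$ for type I, or if $I\cap J(s)=\emptyset$ for type II. Near $s_0$, $s$ is good exactly when $\mu^s=\tilde\mu^s$. If good values and other values both accumulate at $s_0$, then $F$ is not analytic at $s_0$.*

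To count defects we use the discriminant, which is single valued and hence rational. At infinity $\zeta_\pm-\zeta_0=O(z)$ and $\zeta_+-\zeta_-=O(z^{-2})$. Together with the singularities at the walls, this gives

$$(\zeta_+-\zeta_0)^2(\zeta_--\zeta_0)^2(\zeta_+-\zeta_-)^2=\frac{P(z)}{z^3(z^2-1)^5},\qquad \deg P\le13. \tag{14}$$

The polynomial $P$ is not zero, since the three functions have different poles. It is continuous in $(s,\nu)$, up to and including $\nu=1/2$. Its zeros record the state of the gas:

| Feature of species $\pm$ at $x\in(0,1)$ | Order of the zero of $P$ at $\pm x$ |
|---|---|
| soft edge | at least 1, and at least 5 if irregular |
| critical point of $u_\pm$ outside $J_\pm$ | at least 2 |
| zero of the density inside $J_\pm$ | at least 4 |

Inside a support, $P$ vanishes only where the density does. At the outer walls, $P(\pm1)\ne0$ if and only if $\Pi_\pm>0$. If $\Pi_0>0$ then $P(0)\neq0$. If $\Pi_0=0$ then $P$ has a zero of order at least 3 at the origin, and of order at least 4 if in addition $0\in J_+$.

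***Solution in the central region*** – Let $0<\delta<1$, and consider the map $k\mapsto z$ defined by

$$\frac1z=c(k)=\frac{k^3+\delta k^2-3k+\delta}{2(1-\delta k)}. \tag{15}$$

One checks that

$$c\mp1=\frac{(k\pm1)^2(k+\delta\mp2)}{2(1-\delta k)},\qquad c'=\frac{(k^2-1)(3-\delta^2-2\delta k)}{2(1-\delta k)^2}.$$

The critical points are $k=\infty,-1,1$ and $k_*=(3-\delta^2)/(2\delta)$. They lie over $z=0,1,-1$ and $-a$, where

$$a=\frac{8\delta^3}{27-18\delta^2-\delta^4}.$$

A real $z$ has non-real preimages precisely when it lies in $(-1,-a)\cup(0,1)$. So the $k$ sphere is the surface for $J_+=[0,1]$ and $J_-=[a,1]$. Sheets $+$, $0$ and $-$ contain the intervals $(-\infty,-1)$, $(-1,1)$ and $(1,k_*)$, respectively. The point at infinity on sheet $0$ is $k=\tau$.

Write $z^2=\sum_jf_j(k-\tau)^j$, and let $\phi(k)=f_{-2}(k-\tau)^{-2}+f_{-1}(k-\tau)^{-1}$. The differential with the required poles is $d\Psi$, where

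$$\Psi=\tfrac{3+\delta}2\ln(k+\delta+2)+\tfrac{3-\delta}2\ln(k+\delta-2)-\ln(k^3+\delta k^2-3k+\delta)+2s\,(z^2-\phi). \tag{16}$$

At $s=0$, substitution gives $\Psi'(k_*)=0$, so the minority density vanishes at $a$. All three differences in (14) are then $O(z^{-2})$, which forces $\deg P\le1$. Hence $-a$ is the only zero of $P$. The densities cannot change sign, so they are positive. The edge $a$ is regular and $u_-'$ has no zero in $(0,a)$, so $u_->0$ on $[0,a)$. Thus (16) gives the minimizer at $s=0$, and it has no defect.

Differentiating (16) at $s=0$ yields

$$z^2\zeta_0-z=\frac{2(\delta-k)(1-\delta k)}{(k^2-1)\,[(k+\delta)^2-4]}. \tag{17}$$

The coefficient of $1/z$ on the left is $\bar g/2$. At $k=\tau$ the right side has derivative $-(1+\tau^2)(1-3\tau^2)/[2(1-\tau^2)^2]$, while $c'(\tau)=-(3-6\tau^2-\tau^4)/[2(1-\tau^2)^2]$. Their ratio gives (4).

By Lemma 2, $F$ is analytic at $0$, and $g'(0)$ can be computed from (16). Since $g=-2\,{\rm Res}_{k=\tau}\,z^2d\Psi$, we obtain

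$$\sigma^2\equiv\frac1{\mathcal R''(\bar g)}=8\,(f_{-1}f_1+2f_{-2}f_2). \tag{18}$$

This number is positive, being a positive multiple of $\mathcal E[\partial_s\mu^s]$, so $\mathcal R$ is analytic at $\bar g$. At $\delta=1$ the formula gives the value $9/16$ of Ref. [1]. At $\delta=0$ it gives $256/243$, twice the variance found in Ref. [7] for broken time-reversal symmetry.

To see that $F$ is not quadratic near $0$, note that $f_{-1}/f_{-2}=-c''(\tau)/c'(\tau)$. Therefore $\phi'(k_*)$ is a non-zero multiple of

$$\frac2{k_*-\tau}-\frac{c''(\tau)}{c'(\tau)}=\frac{2\tau}{1-\tau^2}+\frac{6\delta}{3-\delta^2-2\delta\tau}-\frac{6\delta}{3-3\delta\tau},$$

which is positive because $\delta>\tau$. For $s\ne0$ the pair (16) thus has an inverse square-root singularity at $a$, and it cannot be the minimizer. For small $s$ of one sign it is nevertheless positive, so $F(s)$ is strictly below its action. That action is the second-order Taylor polynomial of $F$ at $0$.

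For $\delta=0$ the two cuts meet at the origin, and (16) is a stationary pair on the whole of $[0,1]$. Parametrize the cut by $k=2\cosh(\theta+2\pi i/3)$ with $\theta>0$, so that $x=1/\cosh3\theta$. Put $\chi=1/(2\cosh2\theta-1)$. The imaginary part of (16) gives

$$d\tilde\mu_\pm=\frac{3\sqrt3}{\pi(2\cosh2\theta+1)}\Big[1+\frac{8s}{27}\,(1+5\chi-12\chi^3)\Big]d\theta,\qquad g=\frac23-\frac{128}{243}s. \tag{19}$$

On $0\le\chi\le1$ the cubic has minimum $-6$ at $\chi=1$ and maximum $1+5\sqrt5/9$ at $\chi=\sqrt5/6$. Hence (19) is non-negative exactly when

$$s_*\equiv-\frac{243}{8(9+5\sqrt5)}\le s\le\frac9{16}.$$

Together with (13), this proves (5) and completes (C).

We record two further consequences for $\nu=1/2$. First, for $s<s_*$ the function $u_+=u_-$ is not identically zero. Otherwise (13) would make (19) the minimizer.

Second, for $s_*\le s\le0$ we know all zeros of $P$ in $[-1,1]$. Near the origin $\zeta\sim(1+8s/27)k$ and $z\sim2/k^3$, so $P$ has a simple zero at $0$. There are no others, except when $s=s_*$. In that case the density has a double zero at the point $x_*$ where $\chi=\sqrt5/6$, and $P$ has zeros of order four at $\pm x_*$.

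***Phase transitions*** – We now find six values $s_1>s_2>0>s_3>s_4>s_5>s_6$ at which Lemma 2(ii) applies. In order of increasing conductance, they mark the following events.

| Point | Event | Defect |
|---|---|---|
| $s_1$ | the majority reaches the wall $x=1$ | type I |
| $s_2$ | the minority reaches the wall $x=1$ | type I |
| $s_3$ | the minority splits in two | type I |
| $s_4$ | the majority splits in two | type I |
| $s_5$ | the inner part of the minority disappears | type II |
| $s_6$ | the inner part of the majority disappears | type II |

In the variable $y=(1-x)/(1+x)$, the field on each species is

$$s\Big(\frac{1-y}{1+y}\Big)^2-\frac12\int\ln(1-yy')\,d\mu_\mp(y').$$

For $s\le0$ this is strictly increasing in $y$, so $\Pi_\pm>0$. For $s\ge0$ its second derivative is positive. Each support is then an interval with regular soft edges, and the only possible defects are walls in the support with zero pressure.

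*The points $s_1$ and $s_2$.* Let $0<\nu<1/2$ and $s\ge0$. When we subtract the pressure identities of the two species, their mutual force cancels:

$$\Pi_0=\Pi_+-\Pi_-+\int\Big(2sx+\frac{1+\nu_+}{2(1+x)}\Big)d\mu_+-\int\Big(2sx+\frac{1+\nu_-}{2(1+x)}\Big)d\mu_-.$$

Lemma 1(i) gives $\Pi_0>0$, so there is no defect at the origin.

Let $[0,s_1]$ and $[0,s_2]$ be the maximal intervals starting at $0$ on which $1\in J_+$ and $1\in J_-$, respectively. They are closed and bounded by Lemma 1. They have positive length because $P(\pm1)\ne0$ at $s=0$.

At $s_1$ we must have $\Pi_+=0$, since positivity of $\Pi_+$ is an open condition. Lemma 1(ii) then gives $u_-(1)>0$. So $s_2<s_1$, and there is exactly one defect at $s_1$. At $s_2$ we have $\Pi_-=0$, while $\Pi_+>0$ by Lemma 1(ii). Again there is exactly one defect. In both cases slightly smaller values of $s$ are good, and by maximality other values accumulate from above. Hence $F$ is not analytic at $s_1$ or $s_2$.

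*Counting zeros for $s<0$.* On $(-\infty,-1)$ the function $\zeta_+-\zeta_0$ goes from $+\infty$ to $-\infty$. Likewise $\zeta_--\zeta_0$ changes sign on $(1,\infty)$. These two sign changes account for four zeros of $P$, so

$$P\text{ has at most nine zeros in }[-1,1],\text{ counted with multiplicity}. \tag{20}$$

A disconnected minority uses at least five of them: three soft edges, and a maximum of $u_-$ in the gap. Being disconnected is an open condition in $s$, because a point with $u>0$ and mass on both sides of it persists.

Fix a small interval $U$ around $x_*$. Choose $s_b<s_*$ close to $s_*$, and choose $s_a<s_b$ so that $0\notin J_+$ for all $s\le s_a$ and all $\nu$. By continuity and the two consequences of (19), the following hold for every $\nu<1/2$ close enough to $1/2$.

(a) For $s_b\le s\le0$, both species have mass on both sides of $U$. In $[-1,1]$, the polynomial $P$ has at most four zeros in each of $\pm U$, at most one near the origin, and no others. In particular $\Pi_0>0$.

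(b) For $s_a\le s\le s_b$, we have $\max u_\pm>\max|u_+-u_-|$. Since $u_\pm(1)=0$, whenever $u_+(0)=0$ both functions have a positive maximum inside $(0,1)$. These two maxima use four zeros of $P$.

At $s_b$ the support $J_+$ contains both walls and has a gap. The maximum of $u_+$ is a multiple zero of $P$, so it lies in $U$. Since $J_-\subset J_+$, both supports are disconnected at $s_b$.

*The points $s_3$ and $s_4$.* Let $[s_3,0]$ and $[s_4,0]$ be the maximal intervals ending at $0$ on which $J_-$ and $J_+$, respectively, are connected. Both endpoints lie in $(s_b,0)$.

At $s_4$ we have $J_+=[0,1]$. The polynomial $P$ must vanish somewhere on $[0,1]$, since otherwise no edge could appear for nearby $s$. So the majority density has an interior zero, which lies in $U$ by (a). Lemma 1(ii) shows that $u_->0$ there. The minority is therefore disconnected, and $s_4<s_3$. We have now found $4+5$ zeros. By (20), all edges are regular and there is no other defect.

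At $s_3$ we have $J_+=[0,1]$ and $U\subset J_-$. By Lemma 1(ii) and (a), the majority has no defect. By (a), the edge of the minority is regular, and its only possible defect is a single zero of the density in $U$. That defect must be present, by Lemma 2(i) and the definition of $s_3$.

At each of these two points, slightly larger values of $s$ are good. Values with a disconnected support accumulate from below. Hence $F$ is not analytic at $s_3$ or $s_4$.

*The points $s_5$ and $s_6$.* Put

$$s_6=\inf\{s:\Pi_0>0\},\qquad s_6'=\max\{s\le s_b:\Pi_0=0\},$$

so that $s_a\le s_6\le s_6'<s_b$. At both points $\Pi_0=0$ and, by continuity, $u_+(0)=0$. The origin uses three zeros, the maxima in (b) use four, and each species has a soft edge. This exhausts (20). So both supports are intervals with regular edges, $0\notin J_+$, and the only defect is the zero of $u_+$ at the origin.

For $s$ slightly below $s_6$, the triple zero stays at the origin, so $P$ has no further zero near it. Then $J_+$ has no edge near the origin, and it must avoid a fixed neighbourhood of the origin. These values of $s$ are good. Values with $\Pi_0>0$ are not good, and they accumulate at $s_6$. Hence $F$ is not analytic at $s_6$.

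For $s$ near $s_6'$, the minority avoids some interval $[0,\epsilon]$, and $P$ has at most three zeros in $[-1,-\epsilon]$. So $J_-$ is connected there. Let $[s_6',s_5]$ be the maximal interval starting at $s_6'$ on which it stays connected. Then $s_6'<s_5<s_b$.

At $s_5$ we have $\Pi_0>0$. The two maxima, two majority edges and one minority edge use seven zeros. An irregular edge, a type I defect, or a type II defect of the majority would each need four more. The only possibility left by (20) is a single type II defect of the minority, and it is present by Lemma 2(i). Slightly smaller values of $s$ are good, because $J_-$ is connected and $u_-$ stays positive at a point between the defect and the support. Values with a disconnected minority accumulate from above. Hence $F$ is not analytic at $s_5$, and (D) is proved.

***Summary*** – When the pair potential of an ideal, time-reversal symmetric junction takes both signs, the Andreev reflection amplitudes form a Coulomb gas of two species. For equal leads this settles how far the results of Ref. [1] extend. The scaling form and the convexity of the rate function hold for every $\nu$. The tail exponents $1/4$ and $1/2$ decrease with $\nu$, down to $3/16$ and $1/4$. The exactly Gaussian region is absent for all $0<\nu<1/2$, and the number of transitions can be at least six.

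We have not determined the exact number of transitions for each $\nu$, their orders, or an explicit value of $\nu_0$. Phase differences other than $0$ and $\pi$ are not covered, since the second identity in (7) uses a real $\Sigma$.

## Supplemental Material

***S1. Bounds on $\Theta$*** – We use two classical results.

First, the polynomials in the $p\times q$ matrix $v$ split into spaces $\mathcal P_\lambda$, indexed by partitions with at most $q$ parts. The space $\mathcal P_\lambda$ is the isotypic component of type $\lambda$ for $GL_q$. These spaces are orthogonal for the normalized Gaussian weight $e^{-{\rm tr}\,vv^\dagger}$, and also for the weight in (8). On $\mathcal P_\lambda$, the squared norm for the latter equals the squared Gaussian norm divided by $\prod_i(2\kappa-i+1)_{\lambda_i}$ [15]. Here $(\cdot)_m$ is the rising factorial.

Second, put $\kappa_i=\kappa-(i-1)/2$. The zonal polynomials satisfy [16]

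$$e^{{\rm tr}\,Y/2}=\sum_\lambda\frac{C_\lambda(Y)}{2^{|\lambda|}|\lambda|!},\qquad \det(1-Y)^{-\kappa}=\sum_\lambda\frac{C_\lambda(Y)}{|\lambda|!}\prod_i(\kappa_i)_{\lambda_i}.$$

As a function of a symmetric matrix $M$, the polynomial $C_\lambda(Mw_-)$ has $GL_q$ type $2\lambda$.

Take $Y=v^Tw_+v\,w_-$. The map $v\mapsto v^Tw_+v$ is equivariant, so $C_\lambda(Y)\in\mathcal P_{2\lambda}$. Let $a_\lambda\ge0$ be the squared Gaussian norm of $C_\lambda(Y)/(2^{|\lambda|}|\lambda|!)$. Since ${\rm tr}\,Y=\sum_{i,j}\sqrt{y_iy_j'}\,v_{ij}^2$, the Gaussian integral factorizes:

$$\sum_\lambda a_\lambda=\prod_{i,j}(1-y_iy_j')^{-1/2}. \tag{21}$$

The duplication formula $(2\kappa_i)_{2m}=4^m(\kappa_i)_m(\kappa_i+\frac12)_m$ now turns (8) into

$$\Theta=\mathbb E\prod_{i=1}^q\frac{(\kappa_i)_{\lambda_i}}{(\kappa_i+\frac12)_{\lambda_i}},$$

where $\lambda$ is a random partition with weights proportional to $a_\lambda$. In particular $\Theta\le1$.

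For $\alpha>1/2$ we have $\alpha/(\alpha+\frac12)\ge[(\alpha-\frac12)/(\alpha+\frac12)]^{1/2}$. Applied to each factor, this bound telescopes. Since $\kappa_i-\frac12\ge p$, the product is at least

$$\prod_{i=1}^q(1+\lambda_i/p)^{-1/2}\ge\big(1+|\lambda|/(pq)\big)^{-q/2}.$$

The weight $a_\lambda$ is homogeneous of degree $|\lambda|$ in $y$. Hence (21) gives

$$\mathbb E|\lambda|=\frac12\sum_{i,j}\frac{y_iy_j'}{1-y_iy_j'}\le pq\,\frac{y'_{\max}}{1-y'_{\max}}.$$

Jensen's inequality yields $\Theta\ge(1-y'_{\max})^{q/2}\ge(\min_jx'_j)^{q/2}$. ∎

***S2. Proof of Lemma 1*** – Write $L^\gamma(z)=\int\ln|z-x|\,d\gamma(x)$. We begin with a comparison principle for a single gas on $[0,1]$.

Let $\gamma$ be a positive measure on $[-1,0]$. Suppose that we add $L^\gamma$ to the field and the mass $|\gamma|$ to the gas, both fields being lower semicontinuous. Let $(\mu,u)$ be the old solution and $(\hat\mu,\hat u)$ the new one. Then

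$$h=u-\hat u=L^{\hat\mu}-L^\mu-L^\gamma+\text{const}$$

is non-negative $\hat\mu$-almost everywhere. By the principle of domination, the right side is non-negative on all of $\mathbb C$. It therefore vanishes $\mu$-almost everywhere. By de la Vallée Poussin's theorem, its Laplacian is a non-negative measure on its zero set in the right half-plane [13, Theorems II.3.2 and IV.4.5]. Hence $\hat\mu\ge\mu$.

*Continuity.* Take $\gamma=\frac12\check\mu_\mp$, which removes the interaction between the species. This bounds $\mu_\pm$ by the equilibrium measure of mass $(1+\nu_\pm)/2$ in the analytic field $sx^2+\frac12(1+\nu_\pm)\ln(1+x)$. The support of that measure shrinks to the minimum of the field as $s\to\pm\infty$. For bounded $s$ its density is at most $C/\sqrt{x(1-x)}$. The potentials of $\mu_\pm$ are therefore equicontinuous, and the conditions (11) pass to limits in $(s,\nu)$. These conditions characterize the minimizer, so continuity follows.

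*Ordering.* Let $\delta=\nu_+-\nu_->0$, and let $\eta=\mu_+-\mu_-$ have positive and negative parts $\eta^+$ and $\eta^-$. Then

$$Q_++\tfrac12L^{\check\eta^-}=Q_-+\tfrac\delta2\ln(1+x)+\tfrac12L^{\check\eta^+}.$$

Consider the equilibrium measure in this field with mass $\nu_++\frac12|\eta^-|=\nu_-+\frac\delta2+\frac12|\eta^+|$. By the comparison principle it dominates both $\mu_+$ and $\mu_-$. Its mass is therefore at least $\nu_++|\eta^-|$, which forces $\eta^-=0$. This use of order and mass conservation follows Crandall and Tartar [17].

The comparison principle now applies directly to $\mu_-$ and $\mu_+$. It shows that $u_--u_+$ extends to the non-negative function

$$h(z)=L^\eta(z)-\tfrac12L^{\check\eta}(z)-\tfrac\delta2\ln|1+z|+\text{const},$$

which is bounded at infinity. Let $\mathcal G$ be the Green function of the complement of $[0,1]$ with pole at $-1$. The minimum principle for superharmonic functions gives

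$$h\ge\tfrac\delta2\,\mathcal G,\qquad\text{and }h=0\text{ at every zero of }u_-. \tag{22}$$

*The origin.* Suppose that $u_-(0)=0$. For $0<x<1/2$, the inequality $u_-(x)\ge u_-(0)$ and the bound (22) at $-x$ give

$$\int\ln\Big|1-\frac x{x'}\Big|\,d\mu_-(x')+\frac12\int\ln\Big(1+\frac x{x'}\Big)d\mu_+(x')\le Cx,$$

$$\int\Big[\ln\Big(1+\frac x{x'}\Big)-\frac12\ln\Big|1-\frac x{x'}\Big|\Big]d\eta(x')\ge C^{-1}\sqrt x-Cx.$$

Integrate both against $x^{-1-\alpha}dx$, with $1/4\le\alpha<1/2$. Extending the integrals on the left to $(0,\infty)$ causes an error bounded uniformly in $\alpha$. We have

$$\int_0^\infty\frac{\ln(1+x)}{x^{1+\alpha}}dx=\frac{\pi}{\alpha\sin\pi\alpha},\qquad\int_0^\infty\frac{\ln|1-x|}{x^{1+\alpha}}dx=\frac{\pi\cot\pi\alpha}\alpha>0.$$

As $\alpha\uparrow1/2$, the first inequality keeps $\int x^{-\alpha}d\mu_+$ bounded, while the second makes $\int x^{-\alpha}d\eta$ diverge. This contradicts $\eta\le\mu_+$, and (i) follows.

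*Other zeros of $u_-$.* By (i), the densities $\rho_\pm$ are continuous on $(0,1)$. If $u_-(x)=0$ at an interior point, then

$$h(x+i\epsilon)=\pi\epsilon\,[\rho_+(x)-\rho_-(x)]+o(\epsilon).$$

The normal derivative of $\mathcal G$ is positive, so (22) gives $\rho_+(x)>0$. If $u_-(1)=0$, then (22) gives $h(1+\epsilon)\ge C^{-1}\sqrt\epsilon$. A majority density bounded near $1$ would instead give $h(1+\epsilon)=O(\epsilon\ln(1/\epsilon))$. This proves (ii). ∎

***S3. Proof of Lemma 2*** – Keep the walls fixed and let the soft edges $e=(e_i)$ vary. The differential $\omega$ with the prescribed poles and imaginary periods depends real-analytically on $(e,s)$. Near $e_i$ its density has the expansion

$$A_i|x-e_i|^{-1/2}+B_i|x-e_i|^{1/2}+\cdots.$$

At the minimizer for $s_0$ we have $A_i=0$ and $B_i>0$.

At that point, differentiate $\omega$ with respect to $e_j$ at fixed $z$. The only possible pole of the result is at $e_j$, with a coefficient proportional to $A_j=0$. So $\partial\omega/\partial e_j$ is holomorphic with imaginary periods, and it vanishes. The expansion then gives $\partial A_i/\partial e_j=0$ for $i\ne j$ and $\partial A_i/\partial e_i=\pm B_i/2$. The implicit function theorem solves the equations $A_i(e,s)=0$ by analytic functions $e(s)$. This defines $\tilde\mu^s$ and an analytic $\tilde F(s)$. The motion of the edges has no first-order effect, because $\partial\omega/\partial e_j=0$.

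For $s$ near $s_0$, the inequalities $\tilde\mu\ge0$ and $\tilde u\ge0$ hold outside a neighbourhood of the defects. Near soft edges this follows from $B_i>0$, near walls in the support from positivity of the pressure, and elsewhere from compactness. If there is no defect, $\tilde\mu^s$ satisfies (11), which proves (i).

With one defect of type I, we have $\tilde u\ge0$ everywhere. The first form of (13) then shows that $F=\tilde F$ only if $\mu=\tilde\mu$. With one defect of type II, we have $\tilde\mu\ge0$ everywhere, and the second form gives the same conclusion.

If $s$ is good, then $u=0$ on $I$ for type I, and $\mu(I)=0$ for type II. In either case both integrals in (13) are non-negative. This forces $\mathcal E[\mu-\tilde\mu]=0$, so $\mu=\tilde\mu$. Conversely, $\mu=\tilde\mu$ implies that $s$ is good.

Near $s_0$, the good values are thus exactly the zeros of $F-\tilde F$. If they accumulate at $s_0$ and $F$ is analytic there, then $F-\tilde F$ vanishes identically near $s_0$, and all nearby values are good. This proves (ii). ∎
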